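# Faster Than Square-Root Identification of the Linear Part of Hammerstein Systems With Hölder Nonlinearity and Little or No Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how accurately the moving average part of a Hammerstein system can be identified from $n$ samples when the noise is small or absent. The order is known, the input is iid with zero mean and a density bounded above and below on an interval, and the nonlinearity lies in a Hölder ball of exponent $\alpha$. Three results are given. 1) If the linear part has no zeros on the unit circle and the input is correlated with the output of the nonlinearity, the minimax rate is found, up to constants, for all $\alpha>0$ and all noise levels in $[0,1]$. Without noise it is $n^{-\alpha-1/2}$, $n^{-1}(\log n)^{-1/2}$, $n^{-2\alpha}$, or $n^{-\alpha-1}(\log n)^{1-\lfloor\alpha\rfloor}$, according as $\alpha<1/2$, $\alpha=1/2$, $1/2<\alpha<1$, or $\alpha\ge1$. 2) Without noise, for $\alpha\ge1/2$, arbitrary zeros, and a nonconstant nonlinearity, the coefficients of all models in a bounded class that reproduce the data converge with probability one, within a factor $\log n$ of that rate. 3) In the latter setting, the frequency response at a unit-circle zero of multiplicity $\mu$ gains a further factor $n^{1/2-\mu}$, up to logarithms, and this exponent is optimal.**

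***Index Terms*—Hammerstein system, minimax rate, nonparametric nonlinearity, pathwise convergence, small noise, unit-circle zeros.**

## I. Introduction

A single-input–single-output Hammerstein system passes its input $u_k$ through an unknown static function $f(\cdot)$ and then through a linear filter. Here the filter is a moving average of known order $r\ge1$, so the observation is

$$z_k=\sum_{j=0}^r d_jv_{k-j}+\xi_k,\qquad d_0=1,\qquad v_k\triangleq f(u_k).\tag{1}$$

Neither $v_k$ nor the noise $\xi_k$ is measured. From $u_{1-r},\dots,u_n$ and $z_1,\dots,z_n$ we wish to estimate $d=(d_1,\dots,d_r)$. With $q$ denoting the backward shift, we write $D(q)=\sum_jd_jq^j$, and likewise $D'$, $\bar D$, $D^0$ for the vectors $d'$, $\bar d$, $d^0$.

Chen [2] gave recursive, strongly consistent estimates for this system with nonparametric $f(\cdot)$. For the linear part his algorithms average the products $u_kz_{k+i}$, and he observed that they cannot converge faster than $1/\sqrt n$. The estimates of the linear part in [6] and [7] are also of correlation type. Switching off the noise does not in general speed them up, because the products fluctuate with the input itself.

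Is $1/\sqrt n$ then a limit of the problem, or only of the algorithms? If $f(\cdot)$ is a polynomial of known degree, or if the input is binary as in [1], the noise-free problem is algebraic. But an input with a density never repeats a value, so every observation brings a new unknown $v_k$. Moreover, a function of smoothness $\alpha$ cannot be recovered faster than $n^{-\alpha}$ even from its exact values [9].

Several earlier works contain ideas used below. In [8] and [14], a reconstructed internal signal is judged by how nearly it is a smooth function of the input. In [15], the unknown function in a partially linear regression is removed by differencing at neighboring design points, which gives the rate $1/\sqrt n$ at a fixed noise level. In [3], differences are used to determine when a regression slope between Gaussian fields is consistently estimable. In [11], pairs of random design points closer than $1/n$ are shown to improve variance estimation, though not beyond $1/\sqrt n$. Instrumental variables for Hammerstein systems are treated in [12]. The rate $1/n$ is known for linear systems with bounded noise [16] and for a unit root of a moving average process [4]. To our knowledge, the optimal rate for $d$ in (1) at vanishing noise has not been determined.

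The aim of this paper is to determine it. Under the conditions of Section II, which include the absence of zeros on the unit circle, the noise-free minimax rate is

$$\varepsilon_n(0)\asymp\begin{cases}n^{-\alpha-1/2},&0<\alpha<1/2\\ n^{-1}(\log n)^{-1/2},&\alpha=1/2\\ n^{-2\alpha},&1/2<\alpha<1\\ n^{-\alpha-1}(\log n)^{1-\lfloor\alpha\rfloor},&\alpha\ge1.\end{cases}\tag{2}$$

This is always faster than both $1/\sqrt n$ and $n^{-\alpha}$. The reason is that nearly equal inputs must produce nearly equal values of $v_k$, while inverting a wrong filter destroys this agreement. For $\alpha<1/2$ the information is spread over all neighboring inputs. For $\alpha>1/2$ it is concentrated in the few closest coincidences. We also obtain the whole transition from (2) to the usual rate as the noise grows. In the noise-free case we give pathwise rates with no condition on the zeros.

Section II lists the conditions and defines the estimates. The minimax rate is established in Section III. Pathwise rates and unit-circle zeros are treated in Section IV. Section V contains two examples, and Section VI concludes.

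## II. Estimation Algorithms

Below, $n$ is large, and $c,C$ are positive constants that may change from line to line but do not depend on $n$ or on the noise level. We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $x\vee y$ for $\max(x,y)$.

For $\alpha>0$ set

$$m=\lceil\alpha\rceil,\qquad b=\lfloor\alpha\rfloor,\qquad \beta=\alpha-m+1\in(0,1].$$

For $f$ on $[-1,1]$, let $\|f\|_\alpha$ be the largest of the numbers $\sup|f^{(i)}|$, $i<m$, and the $\beta$-Hölder constant of $f^{(m-1)}$. The following conditions will be used.

A1) $\{u_k\}$ is iid on $[-1,1]$ with $Eu_k=0$ and with density satisfying $0<p_0\le p(\cdot)\le p_1$.

A2) $f\in\mathcal H\triangleq\{f:\|f\|_\alpha\le L\}$.

A3) $\{\xi_k\}$ is independent of $\{u_k\}$, and $E\xi_k^2\le\sigma^2$ for a known $\sigma\in[0,1]$.

A4) $d$ belongs to a known compact set $\mathcal D$ whose polynomials have no zeros on the unit circle, and $\rho\triangleq Eu_1f(u_1)$ satisfies $|\rho|\ge\rho_0>0$.

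The noise may be correlated and biased, $\sigma$ may depend on $n$, and the filter need not be of minimum phase.

We first define the rate. Let $V_1,V_2,\dots$ be independent and uniform on $[0,1]$. Put $X=V_1^\alpha$ if $\alpha<1$ and $X=V_1\cdots V_b$ if $\alpha\ge1$. On $(0,1]$ its distribution function is

$$F(x)=x^{1/\alpha}\quad(\alpha<1),\qquad F(x)=x\sum_{j<b}\frac{\log^j(1/x)}{j!}\quad(\alpha\ge1).$$

For $\alpha\ge1$, $F$ is concave on $[0,\infty)$ and $F^{-1}(t)\asymp t\log^{1-b}(1/t)$ as $t\to0$. In all cases

$$F^{-1}(Kt)/F^{-1}(t)\underset{t\to0}{\longrightarrow}K^{\min(\alpha,1)}\qquad\forall K>0.\tag{3}$$

Define $\tau_K=F^{-1}(K/n)\vee n^\alpha\sigma$ and

$$J_K=nE(X\vee\tau_K)^{-2}=2n\int_{\tau_K}^\infty\frac{F(x)}{x^3}\,dx,\qquad \varepsilon_n(\sigma)\triangleq n^{-\alpha}J_1^{-1/2}.\tag{4}$$

By (3), $J_K\asymp J_1$ for each fixed $K$, uniformly in $\sigma$.

If $\sigma\ge n^{-\alpha}$, then $\varepsilon_n(\sigma)=\sigma/\sqrt n$. Otherwise, integration in (4) gives

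$$n^{\alpha+1/2}\varepsilon_n(\sigma)\asymp\begin{cases}1,&\alpha<1/2\\ \log^{-1/2}(e/\tau_1),&\alpha=1/2\\ \tau_1^{1-1/(2\alpha)},&1/2<\alpha<1\\ \tau_1^{1/2}\log^{(1-b)/2}(e/\tau_1),&\alpha\ge1.\end{cases}\tag{5}$$

Setting $\sigma=0$ yields (2).

We now define the estimates. Fix an integer $M>2r$, and let $T$ be the set of multiples of $M$ in $[n/4,3n/4]$. Divide $[-1,1]$ into $n$ equal cells. A cell is called *full* if it contains exactly $m+1$ of the inputs $u_k$, $k\in T$.

For a full cell $\nu$, let $k_{\nu0},\dots,k_{\nu m}$ be the times of these inputs, let $\operatorname{diam}_\nu$ be the largest distance between the inputs, and put

$$\pi_{\nu i}=\prod_{j\ne i}(u_{k_{\nu i}}-u_{k_{\nu j}}).$$

The labels are chosen so that $|\pi_{\nu0}|$ is smallest, with ties resolved in favor of the smaller input. We call $k_\nu\triangleq k_{\nu0}$ the *pivot* of the cell. For a sequence $x$ set

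$$R_\nu(x)=\sum_{i=0}^m\frac{\pi_{\nu0}}{\pi_{\nu i}}\,x_{k_{\nu i}},\qquad Y_\nu=\Big(\frac n2\Big)^\alpha|\pi_{\nu0}|\operatorname{diam}_\nu^{\beta-1}.\tag{6}$$

Thus $R_\nu$ is a normalized divided difference. Its coefficients lie in $[-1,1]$, and the coefficient at the pivot is one.

By A4), on the unit circle we have

$$\frac1{D'(q)}=\sum_{s\in\mathbb Z}h_s(d')q^s,\qquad |h_s(d')|\le C\lambda^{|s|}\quad\forall d'\in\mathcal D\tag{7}$$

for some $\lambda<1$. For a trial value $d'$, reconstruct the internal signal by $\hat v_k(d')=\sum_{j=1}^nh_{k-j}(d')z_j$. With $W_\nu=(Y_\nu\vee\tau_K)^{-2}$ and $S=\sum_\nu W_\nu$, define

$$G_l(d')=\frac1S\sum_\nu W_\nu\,u_{k_\nu-l}\,R_\nu(\hat v(d')),\qquad \hat d_n\in\arg\min_{d'\in\mathcal D}\ \max_{0<|l|\le r}|G_l(d')|.\tag{8}$$

The sums run over full cells. If there are none, $\hat d_n$ is arbitrary.

When $\xi_k\equiv0$ we also consider a second kind of estimate. Given a bound $B\ge\|d\|$, a pair $(d',f')$ is called an *exact fit at time $n$* if

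$$\|d'\|\le B,\qquad f'\in\mathcal H,\qquad \sum_{j=0}^rd'_jf'(u_{k-j})=z_k,\quad k=1,\dots,n.\tag{9}$$

Here $d'_0=1$, and the prime on $f'$ does not denote a derivative. The true pair is always an exact fit.

## III. Optimal Rate of Estimates for $\{d_i\}$

In this section we show that (8) attains the rate (4) and that no estimate improves on it.

*Theorem 1:* Assume A1)–A4), and let $M$ be a sufficiently large constant. For every $\gamma\in(0,1)$ there are $K$, $C$, and $n_0$ such that

$$P\{\|\hat d_n-d\|>C\varepsilon_n(\sigma)\}\le\gamma\qquad\forall n\ge n_0,\ \ \forall\sigma\in[0,1].$$

These constants depend only on $\gamma,M,r,\alpha,L,p_0,p_1,\rho_0$, and $\mathcal D$.

*Theorem 2:* Assume A1), and let $\{\xi_k\}$ be iid $\mathcal N(0,\sigma^2)$, $\sigma\in[0,1]$, independent of the input. Let $D^0$ have no zeros on the unit circle, and let $\|f_0\|_\alpha<L$. There are $c>0$ and $n_0$, independent of $\sigma$, such that for $n\ge n_0$ every estimate $\tilde d_n$ satisfies

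$$\sup P\{\|\tilde d_n-d\|\ge c\varepsilon_n(\sigma)\}\ge1/4.$$

The supremum is over $\|d-d^0\|\le2c\varepsilon_n(\sigma)$ and $f\in\mathcal H$ with $\sup|f-f_0|\le n^{-\alpha}$.

*Remark 1:* If $d^0$ is interior to $\mathcal D$ and $|Eu_1f_0(u_1)|>\rho_0$, then all systems in Theorem 2 satisfy A4) for large $n$. Hence $\varepsilon_n(\sigma)$ is the minimax rate in probability, both locally and over the whole class.

The upper bounds rest on the following properties of full cells.

*Lemma 1:* Assume A1).

a) If $f\in\mathcal H$ and $v_k=f(u_k)$, then $|R_\nu(v)|\le2^\alpha Ln^{-\alpha}Y_\nu$.

b) With probability at least $1-e^{-cn}$, at least $cn$ cells are full.

c) Given the cell into which each $u_k$, $k\in T$, falls, the $Y_\nu$ are independent and satisfy $P\{Y_\nu\le x\}\ge cF(x)$ for all $x$.

*Proof:* Let $x_0<\dots<x_m$ be the inputs in the cell. In terms of divided differences,

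$$R_\nu(v)=\pi_{\nu0}\,\frac{f[x_1,\dots,x_m]-f[x_0,\dots,x_{m-1}]}{x_m-x_0}.$$

Both terms in the numerator are values of $f^{(m-1)}/(m-1)!$ on $[x_0,x_m]$. This gives a).

Since $|T|\asymp n$ and each cell has probability of order $1/n$, each cell is full with probability at least $c$. Changing one input changes the number of full cells by at most two. The bounded differences inequality gives b).

Under the conditioning in c), the inputs are independent. Rescale a full cell to $[0,1]$, and let $y_0,\dots,y_m$ be its inputs in order of time. Their densities are at least $p_0/p_1$, so it suffices to treat uniform $y_i$. Since $\beta\le1$ and $|\pi_{\nu0}|$ is minimal,

$$Y_\nu\le|y_0-y_1|\cdots|y_0-y_{m-1}|\,|y_0-y_m|^\beta.$$

Given $y_0$, these distances are independent and stochastically no larger than a uniform variable. Hence $Y_\nu$ is stochastically no larger than $V_1\cdots V_{m-1}V_m^\beta\le X$. □

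*Proof of Theorem 1:* Until the last step, the constants $c,C$ do not depend on $K$.

We first bound the weights. Condition as in Lemma 1c), with at least $cn$ full cells. By (4), the conditional mean $\bar S$ of $S$ satisfies $\bar S\ge cJ_K\ge cK\tau_K^{-2}$. Since $0\le W_\nu\le\tau_K^{-2}$, the conditional variance is at most $\tau_K^{-2}\bar S$. By Chebyshev's inequality, outside an event of probability $C/K+e^{-cn}$,

$$S\ge cJ_K\qquad\text{and}\qquad S^{-2}\sum_\nu W_\nu^2\le C/K.\tag{10}$$

From now on we condition on the $\sigma$-algebra $\mathcal G$ generated by $\{u_k,k\in T\}$, and assume (10).

Extend the input to a two-sided iid sequence, put $\xi_k=0$ outside $[1,n]$, and let $\tilde v=v+D^{-1}\xi$. Write $(D-D')/D'=\sum_s\kappa_sq^s$. By (7),

$$|\kappa_s|\le C\|d'-d\|\lambda^{|s|},\qquad \hat v_k(d')=\tilde v_k+\sum_s\kappa_s\tilde v_{k-s}+O(\lambda^{n/4}),\quad k\in T.$$

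Therefore, uniformly in $d'\in\mathcal D$,

$$G_l(d')=H_{l0}+\sum_s\kappa_sH_{ls}+O(\lambda^{n/4}),\qquad H_{ls}\triangleq\frac1S\sum_\nu W_\nu u_{k_\nu-l}R_\nu(q^s\tilde v).\tag{11}$$

The variables $H_{ls}$ do not depend on $d'$.

For fixed $l$ the times $k_\nu-l$ are distinct and lie outside $T$. So, given $\mathcal G$ and the noise, the $u_{k_\nu-l}$ are independent with zero mean, while $R_\nu(\tilde v)$ is fixed. Lemma 1a) and the bound $E(D^{-1}\xi)_k^2\le C\sigma^2$ give

$$E(H_{l0}^2\mid\mathcal G)\le\frac C{S^2}\sum_\nu W_\nu^2(n^{-2\alpha}Y_\nu^2+\sigma^2)\le\frac{Cn^{-2\alpha}}{S}\le\frac{Cn^{-2\alpha}}{J_K}.\tag{12}$$

For general $s$, split $H_{ls}$ according to $\tilde v=v+D^{-1}\xi$. By the same argument, the noise part has mean zero and variance at most $C\sigma^2S^{-2}\sum W_\nu^2$. In the other part, the summand indexed by $\nu$ is bounded by $CW_\nu/S$ and involves at most $m+2$ inputs. Each input enters at most two summands, because all $k_{\nu i}$ are distinct. Each summand is thus correlated with at most $m+2$ others, and (10) gives $\operatorname{Var}(H_{ls}\mid\mathcal G)\le C/K$. Consequently

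$$\Xi\triangleq\sum_{0<|l|\le r}\sum_s\lambda^{|s|}\big|H_{ls}-E(H_{ls}\mid\mathcal G)\big|\quad\text{satisfies}\quad E(\Xi\mid\mathcal G)\le CK^{-1/2}.\tag{13}$$

Next, $E(u_{k_\nu-l}v_{k_{\nu i}-s}\mid\mathcal G)$ equals $\rho$ if $s=l+k_{\nu i}-k_\nu$, and is zero otherwise. For $i\ne0$ this value of $s$ has $|s|\ge M-r$. Hence

$$\Big|\sum_s\kappa_sE(H_{ls}\mid\mathcal G)-\rho\kappa_l\Big|\le C|\rho|\lambda^M\|d'-d\|\tag{14}$$

with $C$ independent of $M$.

The $\kappa_l$ control $d'-d$. Indeed, $\sum_{j=0}^rd'_j\kappa_{l-j}=d_l-d'_l$ for $l=0,\dots,r$, and the equation with $l=0$ expresses $\kappa_0$ through $\kappa_{-1},\dots,\kappa_{-r}$. Thus

$$\max_{0<|l|\le r}|\kappa_l|\ge c_1\|d'-d\|,$$

where $c_1>0$ depends only on $\mathcal D$. Fix $M$ so that $C\lambda^M\le c_1/2$ in (14). Then (11) yields

$$\max_l|G_l(d')|\ge\Big(\frac{c_1\rho_0}2-C\Xi\Big)\|d'-d\|-\max_l|H_{l0}|-C\lambda^{n/4}.$$

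By (13), $C\Xi\le c_1\rho_0/4$ except with probability $O(K^{-1/2})$. In that case, comparing the criterion (8) at $\hat d_n$ and at $d$ gives

$$\|\hat d_n-d\|\le C\max_l|H_{l0}|+C\lambda^{n/4}.$$

Choose $K$ so that the exceptional probabilities total less than $\gamma/2$ for large $n$. The theorem follows from (12), Markov's inequality, and $J_K\asymp J_1$. □

For the lower bound we compare two mixtures over $f(\cdot)$, as in [13, Ch. 2]. Their distance is bounded by an integration by parts of the kind behind the van Trees inequality [5]. This argument remains valid at $\sigma=0$.

Let $\psi$ be a smooth function supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Put $\psi_j(y)=y^j\psi(y)$ and $\delta_s=2^{-s}/n$. Let $\alpha'=\alpha+1/2$ if $\alpha$ is an integer and $\alpha'=\alpha$ otherwise, so that $0<\alpha'-b<1$. Define

$$f_\theta=f_0+g_\theta,\qquad g_\theta(x)=c_*n^{-\alpha}\sum_{s\ge1}2^{-s\alpha'}\sum_{l\in\mathbb Z}\sum_{j=0}^b\theta_{slj}\,\psi_j(x/\delta_s-l).\tag{15}$$

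The $\theta_{slj}$ are iid with density proportional to $(1-t^2)^2$ on $[-1,1]$, independent of the input and the noise.

For $1-r\le k\le n$, let $t_{kj}$ be the smaller of $1$ and $n$ times the distance from $u_k$ to its $j$th nearest neighbor among the other inputs. Set

$$Z_k=t_{k1}\cdots t_{kb}\,t_{k,b+1}^{\alpha'-b},\qquad \mathcal I=n^{2\alpha}\sum_k(Z_k\vee n^\alpha\sigma)^{-2}.$$

*Lemma 2:* Assume A1) and $\|f_0\|_\alpha<L$, and let $c_*>0$ be a sufficiently small constant.

a) Every realization of $f_\theta$ lies in $\mathcal H$ and satisfies $\sup|f_\theta-f_0|\le n^{-\alpha}$.

b) For almost all inputs there are finitely supported arrays $\theta^{(k)}$ such that $g_{\theta^{(k)}}$ equals one at $u_k$ and zero at all other inputs, and

$$\Big\|\sum_kw_k\theta^{(k)}\Big\|^2\le Cn^{2\alpha}\sum_kw_k^2Z_k^{-2}\qquad\forall w\in\mathbb R^{n+r}.$$

c) With probability at least $7/8$, $\mathcal I\le C\varepsilon_n(\sigma)^{-2}$.

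*Proof:* For $i\le m$, the $i$th derivative of the term of level $s$ in (15) is bounded by $Cc_*2^{-s(\alpha'-\alpha)}\delta_s^{\alpha-i}$. The increment of its $(m-1)$st derivative between $x$ and $y$ is therefore at most

$$Cc_*2^{-s(\alpha'-\alpha)}\min\{\delta_s^\beta,\ |x-y|\delta_s^{\beta-1}\}.$$

The sum over $s$ is at most $Cc_*|x-y|^\beta$. For $\beta<1$ this follows by splitting the sum at $\delta_s=|x-y|$, and for $\beta=1$ it follows from the factor $2^{-s/2}$. The bounds for $i<m$ are summable as well, which proves a).

For b), fix $k$ and write $t_j=t_{kj}$. Choose $s$ with $t_{b+1}/4<2^{-s}\le t_{b+1}/2$, and $l$ with $|u_k/\delta_s-l|\le1/2$. The interval $U=(\delta_s(l-1),\delta_s(l+1))$ lies within distance $3t_{b+1}/(4n)$ of $u_k$. Any other inputs in $U$ are thus among the $b$ nearest neighbors of $u_k$. The function

$$\psi(x/\delta_s-l)\prod_{i\ne k,\ u_i\in U}\frac{x-u_i}{u_k-u_i}$$

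takes the required values. It is a combination of the $\psi_j(x/\delta_s-l)$, $j\le b$, with coefficients bounded by $\prod_{j\le b}(t_{b+1}/t_j)$. Dividing by $c_*n^{-\alpha}2^{-s\alpha'}$ gives $\|\theta^{(k)}\|\le Cn^\alpha/Z_k$. Since $U$ contains at most $b+1$ inputs, each pair $(s,l)$ is used by at most $b+1$ indices $k$. This proves b).

For c), we first show that

$$P\{Z_k\le x\}\le CF(x).\tag{16}$$

We may take $x<1$. If $b=0$, then (16) is a union bound over the other inputs.

Let $b\ge1$, and suppose that exactly $i\ge1$ of $t_1,\dots,t_{b+1}$ are less than one. There are at most $(n+r)^i$ ordered $i$-tuples of other inputs. Given $u_k$, the scaled distances of such a tuple have joint density at most $(2p_1/n)^i$. For $i\le b$ the contribution to (16) is therefore at most $CP\{V_1\cdots V_i\le x\}\le CF(x)$. For $i=b+1$, by concavity of $F$, it is at most

$$C\,EF(xV_1^{b-\alpha'})\le CF(x)\,EV_1^{b-\alpha'}\le CF(x).$$

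This proves (16).

By (16), for a small fixed $K>0$ all $Z_k$ exceed $F^{-1}(K/n)$ with probability at least $15/16$. On this event $\mathcal I$ equals $n^{2\alpha}\sum_k(Z_k\vee\tau_K)^{-2}$. By (16) and (4), the latter has expectation at most $Cn^{2\alpha}J_K\le C\varepsilon_n(\sigma)^{-2}$. Markov's inequality gives c). □

*Lemma 3:* Let the noise be as in Theorem 2, and fix inputs for which Lemma 2b) holds. Let $D_t=D^0+t\Delta$, $0\le t\le t_0\le1$, where $\Delta$ is a fixed polynomial of degree at most $r$ with $\Delta(0)=0$. Suppose that for each $t$ there is a linear map $v\mapsto w$ of $\mathbb R^{n+r}$ such that, whenever $v_k=f_\theta(u_k)$,

$$D_tw=\Delta v\ \text{ on }[1,n],\qquad \max_k|w_k|\le\Omega.\tag{17}$$

Let $P_t$ be the law of $z=(z_1,\dots,z_n)$ for the filter $D_t$ and the random function $f_\theta$. Then the total variation distance between $P_0$ and $P_{t_0}$ is at most $Ct_0\Omega\sqrt{\mathcal I}$.

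*Proof:* Write $\xi=\sigma e$ with $e$ standard normal. Let $\vartheta$ consist of $e$ and the finitely many coordinates of $\theta$ at which some $\theta^{(k)}$ is nonzero. It suffices to prove the bound with the other coordinates fixed.

Split $w=w'+w''$, where $w'$ keeps the coordinates with $Z_k>n^\alpha\sigma$. Define a vector field $\Psi(\vartheta)$ whose $\theta$-part is $\sum_kw'_k\theta^{(k)}$ and whose $e$-part is $\sigma^{-1}D_tw''$. If $\sigma=0$, then $w''=0$ and the $e$-part is taken to be zero.

The derivative of $z$ in the direction $\Psi$ is $D_tw'+D_tw''=\Delta v=\partial z/\partial t$. By Lemma 2b), $\|\Psi\|^2\le C\Omega^2\mathcal I$. Moreover, $\Psi$ is affine, say $\Psi=\Psi^0+\Gamma\vartheta$.

Let $\varphi_i$ be the logarithmic derivative of the density of $\vartheta_i$, evaluated at $\vartheta_i$. For a smooth compactly supported test function $\phi$, integration by parts gives

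$$\frac d{dt}E\phi(z)=E\big[\Psi\cdot\nabla_\vartheta\,\phi(z)\big]=-E[\phi(z)\Sigma],$$

$$\Sigma=\sum_i\Psi^0_i\varphi_i+\sum_i\Gamma_{ii}(1+\vartheta_i\varphi_i)+\sum_{i\ne j}\Gamma_{ij}\vartheta_j\varphi_i.$$

There are no boundary terms, since the densities vanish at the ends of their supports.

The variables $\vartheta_i$, $\varphi_i$, and $1+\vartheta_i\varphi_i$ have zero means and bounded variances. Within each of the first two sums the terms are independent. In the third, two terms are orthogonal unless they have the same unordered pair $\{i,j\}$. Hence

$$E\Sigma^2\le C\Big(\|\Psi^0\|^2+\sum_{i,j}\Gamma_{ij}^2\Big)\le CE\|\Psi\|^2\le C\Omega^2\mathcal I.$$

Integrating over $t$ and taking the supremum over $|\phi|\le1$ proves the lemma. □

*Proof of Theorem 2:* Take $\Delta=q$ and $t_0=2c\varepsilon_n(\sigma)\le2c/\sqrt n$. For large $n$ the $D_t$ satisfy (7) uniformly. Thus $w=D_t^{-1}(\mathbf 1_{[1,n]}\,qv)$ satisfies (17) with $\Omega=C$.

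By Lemmas 2c) and 3, for small $c$ the joint laws of inputs and outputs at $t=0$ and $t=t_0$ are within total variation distance $1/2$. An estimate cannot be closer than $c\varepsilon_n(\sigma)$ to both coefficient vectors, so its two error probabilities sum to at least $1/2$. Each is an average over functions admitted by Lemma 2a), and the theorem follows. □

## IV. Pathwise Rates and Zeros on the Unit Circle

We now take $\xi_k\equiv0$ and drop A4). In particular, $\rho$ and $\sum_jd_j$ may vanish. Define

$$\eta_n\triangleq n^{-\alpha}F^{-1}\Big(\frac{\log n}n\Big)\asymp\begin{cases}n^{-2\alpha}(\log n)^\alpha,&\alpha<1\\ n^{-\alpha-1}(\log n)^{2-b},&\alpha\ge1.\end{cases}$$

For $\alpha\ge1/2$ we have $\eta_n\le C\varepsilon_n(0)\log n$.

*Theorem 3:* Assume A1) and A2), $\xi_k\equiv0$, and that $f(\cdot)$ is not constant. There is a nonrandom $C$ such that, with probability one, for all large $n$ every exact fit (9) satisfies

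$$\|d'-d\|\le C\eta_n.\tag{18}$$

If, further, $\alpha>1/4$ and $\zeta$ is a zero of $D$ of multiplicity $\mu$ with $|\zeta|=1$, then also

$$|D'(\zeta)-D(\zeta)|\le C\eta_n\Big(\frac{\log n}n\Big)^{\mu-1/2}.\tag{19}$$

*Theorem 4:* Assume A1), $\xi_k\equiv0$, and $\alpha\ge1/2$. Let $\zeta$ be a zero of $D^0$ of multiplicity $\mu$ with $|\zeta|=1$. Let $\|f_0\|_\alpha<L$ and $Ef_0(u_1)=0$. There is $c>0$ such that, for all large $n$, every estimate $\tilde D_n$ of the number $D(\zeta)$ satisfies

$$\sup P\{|\tilde D_n-D(\zeta)|\ge c\,\varepsilon_n(0)\,n^{1/2-\mu}\}\ge1/4.$$

The supremum is over $\|d-d^0\|\le n^{-\mu}$ and $f\in\mathcal H$ with $\sup|f-f_0|\le n^{-\alpha}$.

We use the following special case of [10, Cor. 2.4], where the result is credited to Latała, Mankiewicz, Oleszkiewicz, and Tomczak-Jaegermann.

*Small Ball Inequality:* Let $x$ have iid coordinates bounded by $L$, with variance at least $s_0^2>0$. There is $c>0$, depending only on $L/s_0$, such that for every orthogonal projection $\Pi'$ of rank $j$ and every vector $y$,

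$$P\{\|\Pi'x-y\|<s_0\sqrt j/2\}\le2e^{-cj}.\tag{20}$$

Both assertions of Theorem 3 come from one inequality, given in the next lemma. Put $A=r+\alpha+3$.

*Lemma 4:* Assume A1) and A2), $\xi_k\equiv0$, $\|d\|\le B$, and $\operatorname{Var}f(u_1)\ge s_0^2>0$. There are a constant $C_1$ and integers $\ell\asymp n/\log n$ such that the following holds with probability $1-O(n^{-2})$. For every exact fit there is $\bar d$ with $\|\bar d\|\le B$ and $\|\bar d-d'\|\le n^{-A}$ such that $\Delta=\bar D-D$ satisfies

$$|(\Delta a)_0|\le C_1\eta_n\|\bar Da\|\tag{21}$$

for all real sequences $a$ supported in $[-\ell,\ell]$. The constants depend on $(d,f)$ only through $B$ and $s_0$.

*Proof:* Let $N=\lceil K_0\log n\rceil$ and $\ell=\lfloor c_0n/N\rfloor$, with $K_0\ge2$ and $c_0$ to be chosen. We use the cells of Section II with $M=2r+1$.

*Step 1: Choice of cells.* By Lemma 1 and the Chernoff bound, for a large constant $C_2$ at least $2N$ full cells have $Y_\nu\le F^{-1}(C_2N/n)$, except with probability $e^{-cn}+e^{-N}$. Take the leftmost $2N$ of them.

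This choice depends only on the set of values $\{u_k,k\in T\}$. Given that set, the $2N(m+1)$ corresponding times form a uniform sample from $T$ without replacement. Reveal them one at a time, and call a time *crowded* if it is within $3\ell$ of one revealed earlier. Each is crowded with conditional probability at most $Cc_0$. For small $c_0$, the probability of at least $N/3$ crowded times is at most

$$2^{2N(m+1)}(Cc_0)^{N/3}\le e^{-N}.$$

The uncrowded times are more than $3\ell$ apart, so each crowded time is within $3\ell$ of at most two of them. Outside the exceptional events, fewer than $N$ of the times therefore have another within $3\ell$.

We can thus keep $N$ cells whose pivots are more than $3\ell$ away from all other selected times. Let $\mathbf R$ be the $N\times(n+r)$ matrix formed by their $R_\nu$. It is $\mathcal G$-measurable, and $\|\mathbf R\|\le\sqrt{m+1}$.

*Step 2: A necessary condition for an exact fit.* Fix an $n^{-A}$-net of the ball $\|\bar d\|\le B$ with at most $Cn^{rA}$ points. For $\bar d$ in the net, regard $\bar D$ and $\Delta$ as $n\times(n+r)$ matrices.

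Suppose $x$ is supported on at most $n+r$ consecutive integers and $y=(1-\omega q)x$ with $\omega\in\mathbb C$. Solving for $x$ forward if $|\omega|\le1$, and backward otherwise, gives $\|x\|\le(n+r)\|y\|$. Now $\bar D$ is a product of $r$ such factors, and its transpose acts by full convolution up to time reversal. Hence $\bar D$ is onto, and its pseudoinverse satisfies $\|\bar D^+\|\le(n+r)^r$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $(\mathbf R\ker\bar D)^\perp$. Its rank is at least $N-r$. Define

$$\Phi=\Pi\mathbf R\bar D^+\Delta,\qquad\text{and note that}\qquad\Pi\mathbf R\bar D^+\bar D=\Pi\mathbf R.\tag{22}$$

Let $(d',f')$ be an exact fit with $\|d'-\bar d\|\le n^{-A}$, and put $w_k=f'(u_k)-f(u_k)$. Then $\bar Dw=-\Delta v+O(n^{-A})$ in each coordinate. By Lemma 1a) and (3), $\|\mathbf Rw\|\le C\eta_n\sqrt N$. Applying (22) gives

$$\|\Phi v\|\le C_3\eta_n\sqrt N,\tag{23}$$

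where $C_3$ depends on $K_0$ but not on $C_1$.

*Step 3: Net points violating (21).* Suppose that (21) fails at $\bar d$. Then some $a$ supported in $[-\ell,\ell]$ has $(\Delta a)_0=1$ and $\|\bar Da\|<1/(C_1\eta_n)$. For each of the $N$ cells put

$$a^\nu=q^{k_\nu}a,\qquad\tilde a^\nu=a^\nu-\mathbf 1_T\,\bar Da^\nu,\qquad x^\nu=\bar D\tilde a^\nu.$$

The points of $T$ are more than $r$ apart, $\bar d_0=1$, and $\Delta(0)=0$. Hence $x^\nu$ vanishes on $T$, and $\Delta\tilde a^\nu=\Delta a^\nu$ on $T$. By the isolation of the pivots, $\mathbf R\Delta\tilde a^\nu$ is the unit vector $e_\nu$. Since $\Delta x^\nu=\bar D\Delta\tilde a^\nu$, (22) yields

$$\Phi x^\nu=\Pi e_\nu.$$

The $x^\nu$ are supported in the disjoint intervals $[k_\nu-\ell,k_\nu+\ell+2r]\subset[1,n]$, and $\|x^\nu\|\le C/(C_1\eta_n)$.

Let $\Phi_0$ be the restriction of $\Phi$ to the coordinates outside $T$, and let $v^*$ be the corresponding part of $v$. Every $y$ in the range of $\Pi$ has the preimage $\sum_\nu y_\nu x^\nu$ under $\Phi_0$, of norm at most $C\|y\|/(C_1\eta_n)$. So $\Phi_0$ maps onto that range, and its nonzero singular values are at least $C_1\eta_n/C$.

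Since the range of $\Phi$ lies in that of $\Pi$, we can write $\Phi v=\Phi_0(v^*-y^*)$ with $y^*$ being $\mathcal G$-measurable. If $\Pi'$ is the projection onto the row space of $\Phi_0$, then

$$\|\Phi v\|\ge(C_1\eta_n/C)\,\|\Pi'v^*-\Pi'y^*\|.$$

The vector $v^*$ is independent of $\mathcal G$. By (20), the last norm is at least $s_0\sqrt{N-r}/2$, except with conditional probability $2e^{-c(N-r)}$. Here $c$ does not depend on $K_0$.

Choose $K_0$ so that $n^{rA}e^{-cN}\le n^{-2}$. Then choose $C_1$ so large that the resulting lower bound on $\|\Phi v\|$ contradicts (23). By a union bound, with probability $1-O(n^{-2})$ no net point violating (21) is within $n^{-A}$ of an exact fit. □

*Proof of Theorem 3:* Since $f(\cdot)$ is continuous and nonconstant, $\operatorname{Var}f(u_1)>0$. By the Borel–Cantelli lemma, the conclusion of Lemma 4 holds a.s. for all large $n$. As $n^{-A}$ is negligible in both (18) and (19), it suffices to prove these bounds for $\bar d$.

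Take $a_{-j}=\bar d_j-d_j$ for $j=1,\dots,r$, and $a_k=0$ otherwise. Then (21) gives $\|\bar d-d\|^2\le C\eta_n\|\bar d-d\|$, which proves (18).

By separating real and imaginary parts, (21) extends to complex $a$. Let $a$ be supported in $[0,\ell/2]$. Applying (21) to its translates and using $\bar D=D+\Delta$, we obtain

$$\|\Delta a\|_\infty\le C_1\eta_n\big(\|Da\|+\sqrt\ell\,\|\Delta a\|_\infty\big).$$

For $\alpha>1/4$ we have $\eta_n\sqrt\ell\to0$, and therefore

$$\|\Delta a\|_\infty\le2C_1\eta_n\|Da\|.\tag{24}$$

Take $a_k=\zeta^{-k}\chi(k/\ell)$, where $\chi\ge0$ is a nonzero smooth function supported in $[0,1/2]$. Each factor $1-q/\zeta$ of $D$ replaces $\chi(k/\ell)$ by its first difference. Thus

$$\|Da\|\le C\ell^{1/2-\mu}.\tag{25}$$

On the other hand,

$$\sum_k\zeta^k(\Delta a)_k=\Delta(\zeta)\sum_k\chi(k/\ell),$$

so $|\Delta(\zeta)|\le C\|\Delta a\|_\infty$. Together with (24) and (25) this gives (19). □

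*Remark 2:* Let $D^0$, $\zeta$, and $\mu$ be as in Theorem 4. Since $\|a\|\le C\sqrt\ell$, the bound (25) holds for every $d$ with $\|d-d^0\|\le n^{-\mu}$. Suppose $f_0$ is nonconstant and $B>\|d^0\|$. Then, by Lemma 4, (19) holds with probability $1-O(n^{-2})$ uniformly over the systems in Theorem 4. The upper and lower bounds thus concern the same class and differ only by logarithmic factors.

*Proof of Theorem 4:* Let $Q(q)=1-q/\zeta$ if $\zeta$ is real, and $Q(q)=(1-q/\zeta)(1-q/\bar\zeta)$ otherwise. Write $D^0=Q^\mu D^*$, so that $D^*(\zeta)\ne0$. We apply Lemma 3 with

$$\Delta=qD^*,\qquad D_t=(Q^\mu+tq)D^*,\qquad t_0=c'\varepsilon_n(0)n^{1/2-\mu}=o(n^{-\mu}).$$

Work with sequences on $[1-r,n]$, extended by zero to the left, and let $w=(Q^\mu+tq)^{-1}qv$ be the causal solution. Then $D_tw=\Delta v$ on $[1,n]$.

The impulse response of $Q^{-\mu}$ has the form $\operatorname{Re}(\zeta^{-j}\varpi(j))$, where $\varpi$ is a polynomial of degree less than $\mu$. On our interval, $Q^{-\mu}$ therefore has norm at most $Cn^\mu$ with respect to $\|\cdot\|_\infty$. A Neumann series gives $\|w\|_\infty\le2\|Q^{-\mu}v\|_\infty$ for $t\le t_0$.

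Split $v_k=f_0(u_k)+g_\theta(u_k)$. The second part contributes at most $Cn^{\mu-\alpha}\le Cn^{\mu-1/2}$ to $\|Q^{-\mu}v\|_\infty$. By summation by parts, the first contributes at most

$$Cn^{\mu-1}\max_{k\le n}\Big|\sum_{i=1-r}^k\zeta^if_0(u_i)\Big|.$$

By Kolmogorov's inequality this is at most $Cn^{\mu-1/2}$ with probability at least $7/8$.

Thus, with probability at least $3/4$, the inputs satisfy both (17) with $\Omega=Cn^{\mu-1/2}$ and the bound of Lemma 2c). For small $c'$, the joint laws at $t=0$ and $t=t_0$ are then within total variation distance $1/2$. Since $|D_{t_0}(\zeta)-D^0(\zeta)|=t_0|D^*(\zeta)|$, the proof ends as that of Theorem 2. □

## V. Examples

We evaluate the bounds in two cases, with $r=1$ and with input uniform on $[-1,1]$.

*Example 1:* Let $d_1=-1/2$ and $f(u)=\operatorname{sign}(u)\sqrt{|u|}$. Apart from the input range, this is the first example in [2]. Here $\alpha=1/2$ and $\rho>0$. Theorem 1 bounds the error by $O(\sigma/\sqrt n)$ as long as $\sigma\ge n^{-1/2}$, and by $O(1/(n\sqrt{\log n}))$ when $\sigma=0$.

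*Example 2:* Let $\alpha=1$, so that $f(\cdot)$ is Lipschitz. Under A4), (5) gives the minimax rate

$$\varepsilon_n(\sigma)\asymp\frac\sigma{\sqrt n}+\frac{\sqrt\sigma}n+\frac1{n^2}.$$

The middle term dominates for $n^{-2}\ll\sigma\ll n^{-1}$. So the rate is not simply the sum of the usual rate and the noise-free one.

Now let $d_1=-1$ and $\sigma=0$, with $f(\cdot)$ nonconstant. The static gain is zero, a case that [2] excludes when estimating $f(\cdot)$. It is favorable for the linear part. By (19), every exact fit satisfies

$$|d'_1+1|=O\big(n^{-5/2}(\log n)^{3/2}\big)\quad\text{a.s.}$$

By Theorem 4, the exponent $5/2$ is locally minimax.

## VI. Concluding Remarks

For the system (1) with input satisfying A1) and a Hölder nonlinearity, the results show the following.

i) Under A3) and A4), the minimax rate for the linear part is (4) at every noise level in $[0,1]$. It is faster than $1/\sqrt n$ whenever $\sigma\to0$.

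ii) Without noise and with $f(\cdot)$ nonconstant, the coefficients of all exact fits converge with probability one at the rate $\eta_n$, wherever the zeros lie.

iii) In the latter setting with $\alpha\ge1/2$, a unit-circle zero of multiplicity $\mu$ raises the optimal exponent for the frequency response at that point by $\mu-1/2$.

The estimates are not recursive, and (8) uses $\alpha$ and $\sigma$. It would be useful to have recursive and adaptive versions. We have not determined the exact logarithmic factors in Theorem 3, nor the optimal rates at unit-circle zeros when $\alpha<1/2$ or when noise is present.

## References

[1] E. W. Bai, "Decoupling the linear and nonlinear parts in Hammerstein model identification," *Automatica*, vol. 40, pp. 671–676, 2004.

[2] H. F. Chen, "Pathwise convergence of recursive identification algorithms for Hammerstein systems," *IEEE Trans. Automat. Contr.*, vol. 49, pp. 1641–1649, 2004.

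[3] A. Datta and M. L. Stein, "Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding," arXiv:2506.09267, 2025.

[4] R. A. Davis and W. T. M. Dunsmuir, "Maximum likelihood estimation for MA(1) processes with a root on or near the unit circle," *Econometric Theory*, vol. 12, pp. 1–29, 1996.

[5] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[6] W. Greblicki, "Stochastic approximation in nonparametric identification of Hammerstein systems," *IEEE Trans. Automat. Contr.*, vol. 47, pp. 1800–1810, 2002.

[7] W. Greblicki and M. Pawlak, *Nonparametric System Identification*. Cambridge, U.K.: Cambridge Univ. Press, 2008.

[8] K. Hsu, K. Poolla, and T. L. Vincent, "Identification of structured nonlinear systems," *IEEE Trans. Automat. Contr.*, vol. 53, pp. 2497–2513, 2008.

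[9] M. Kohler and A. Krzyżak, "Optimal global rates of convergence for interpolation problems with random design," *Statist. Probab. Lett.*, vol. 83, pp. 1871–1879, 2013.

[10] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, no. 82, 2013.

[11] Y. Shen, C. Gao, D. Witten, and F. Han, "Optimal estimation of variance in nonparametric regression with random design," *Ann. Statist.*, vol. 48, pp. 3589–3618, 2020.

[12] P. Stoica and T. Söderström, "Instrumental-variable methods for identification of Hammerstein systems," *Int. J. Control*, vol. 35, pp. 459–476, 1982.

[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.

[14] E. L. Wemhoff, "Signal estimation in structured nonlinear systems with unknown functions," Ph.D. dissertation, Univ. California, Berkeley, 2003.

[15] A. Yatchew, "An elementary estimator of the partial linear model," *Econom. Lett.*, vol. 57, pp. 135–143, 1997.

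[16] X. Zeng, J. Yu, and N. Ozay, "System identification under bounded noise: Optimal rates beyond least squares," arXiv:2503.16817, 2025.
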